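# A Complexity Dichotomy for Rough EL over Arbitrary Reflexive Indiscernibility Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Rough description logics model vague concepts by lower and upper approximations with respect to an indiscernibility relation. Rough EL is tractable when this relation is an equivalence, but applications also use tolerances, dominance orders, and several relations at once.

We determine which choices preserve tractability. For every fixed class of structures with $k$ reflexive indiscernibility relations, axiomatizable or not, subsumption in rough EL is in PTime or is PSpace-hard. It is in PTime if the relations form a chain of equivalences and the logic is convex. Unless PTime = PSpace, this condition is also necessary, and it characterizes the classes that admit the combined approach to query answering. For each $k$, only finitely many logics satisfy it. For $k=1$ they are classical EL and rough EL with Pawlak's semantics. For convex classes defined by universal sentences, we show that subsumption is in PTime, PSpace-complete, or ExpTime-complete.

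## 1 Introduction

The description logic (DL) EL is attractive for querying data through an ontology for two reasons. Subsumption can be decided in polynomial time (Baader, Brandt, and Lutz 2005). Conjunctive queries can be answered by the *combined approach*, which absorbs the ontology into the data and passes a rewritten query to a database system (Lutz, Toman, and Wolter 2009).

Rough sets (Pawlak 1982) add vagueness by means of an indiscernibility relation. The *upper approximation* of a concept contains the objects that are indiscernible from some instance of it. The *lower approximation* contains those that are indiscernible only from instances. The latter is a value restriction, and value restrictions normally make EL ExpTime-hard. Nevertheless, subsumption remains polynomial when indiscernibility is an equivalence relation (Peñaloza and Zou 2013). Peñaloza, Thost, and Turhan (2018) developed a combined approach for this logic. They proposed, as future work, to carry it over to weaker notions of roughness, for instance by giving up transitivity.

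Such notions are common. Consider a clinical ontology stating that every patient in the upper approximation of *Septic* must be monitored. If indiscernibility means agreement of laboratory values up to measurement error, it is not transitive (Skowron and Stepaniuk 1996). If it compares severity, it is not symmetric (Greco, Matarazzo, and Słowiński 2001). An application may use several relations, with dependencies between them. What these variants share is reflexivity, which says exactly that a concept lies between its two approximations.

We classify all of them at once. A *granulation* is any class of structures with $k$ reflexive relations. It is *convex* if its ontologies cannot entail a disjunction without entailing a disjunct. For a fixed granulation, we prove the following.

- If it is convex and its relations form a chain of equivalences, then subsumption is in PTime and the combined approach applies. For each $k$ this yields finitely many logics.
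- In every other case subsumption is PSpace-hard, and no combined approach exists unless PTime = PSpace.
- Subsumption is ExpTime-hard unless the granulation is convex and its relations form a chain of preorders.
- These lower bounds are tight for convex granulations defined by universal sentences.

In particular, no way of giving up transitivity or symmetry preserves tractability, unless PTime = PSpace. This holds whatever other conditions are imposed in exchange.

The difficulty is that an arbitrary class comes with no axioms to work from. We use convexity to extract structure from it. Convexity forces the class to contain a freely generated copy of every finite tree, and these copies carry the lower bounds. For chains of equivalences, it forces the entire logic to be determined by one finite object, from which canonical models can be built.

The closest earlier result is by Peñaloza and Turhan (2024). They give a polynomial procedure for linearly ordered equivalence relations and prove ExpTime-hardness when the order is not linear. Satisfiability of modal Horn clauses is known to be polynomial for S5 (Fariñas del Cerro and Penttonen 1987) and PSpace-complete for S4 (Chen and Lin 1994). Hemaspaandra and Schnoor (2008) classify full modal logic over Horn-definable classes with one relation. With two relations that need not be reflexive, such classes can be undecidable (Michaliszyn 2018). Value restrictions on the left of Horn axioms, with polynomial data complexity, were studied by Nguyen (2010) and by Nguyen, Nguyen, and Szałas (2013).

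Section 2 fixes the terminology. Section 3 proves the dichotomy, and Section 4 gives the matching upper bounds. The longer proofs for these two sections are in Appendices A and B.

## 2 Preliminaries

**Syntax.** Fix $k\ge1$ and indiscernibility symbols $\rho_1,\dots,\rho_k$, which are not role names. We write $\Diamond_i$ and $\Box_i$ for the upper and lower approximation with respect to $\rho_i$. Concepts are formed from concept names $A$ and role names $r$ by

$$C ::= A\mid\top\mid\bot\mid C\sqcap C\mid\exists r.C\mid\Diamond_iC\mid\Box_iC .$$

A *TBox* is a finite set of inclusions $C\sqsubseteq D$ and $r\sqsubseteq s$. An *ABox* is a finite nonempty set of assertions $A(a)$, $r(a,b)$, and $\rho_i(a,b)$. It is *$\rho$-free* if it has no assertion of the last kind. A *knowledge base* (KB) consists of a TBox and an ABox.

By naming subconcepts, a TBox can be put into *normal form* in polynomial time. Its concept inclusions then have the shapes

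$$A\sqcap A'\sqsubseteq B,\quad A\sqsubseteq\bot,\quad A\sqsubseteq\exists r.B,\quad \exists r.A\sqsubseteq B,$$
$$A\sqsubseteq\Diamond_iB,\quad \Diamond_iA\sqsubseteq B,\quad A\sqsubseteq\Box_iB,\quad \Box_iA\sqsubseteq B,$$

where $A,A',B$ are concept names or $\top$.

**Semantics.** A *frame* is a nonempty set with reflexive relations $\rho_1,\dots,\rho_k$. Its *components* are its connected components, ignoring the direction of edges. A *granulation* $\mathcal F$ is a nonempty class of frames. An *$\mathcal F$-component* is an isomorphic copy of a component of a member of $\mathcal F$.

An *$\mathcal F$-interpretation* $\mathcal I$ is a classical interpretation together with a frame on its domain whose components are $\mathcal F$-components. We do not assume unique names. The approximations are interpreted by

$$(\Diamond_iC)^{\mathcal I}=\{d\mid \rho_i(d)\cap C^{\mathcal I}\neq\emptyset\},\qquad (\Box_iC)^{\mathcal I}=\{d\mid \rho_i(d)\subseteq C^{\mathcal I}\},$$

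where $\rho_i(d)$ is the set of $\rho_i$-successors of $d$. We let $\rho_0$ be the identity, so that $\Box_0C=C$.

Models and subsumption with respect to a TBox are defined as usual, over $\mathcal F$-interpretations. Two granulations have the *same logic* if they yield the same subsumptions for every TBox. In complexity statements, $\mathcal F$ and $k$ are fixed.

**Query Answering.** A *conjunctive query* (CQ) is a conjunction of atoms $A(t)$, $r(t,t')$, and $\rho_i(t,t')$, in which some variables are existentially quantified. Its terms are variables and individuals of the ABox. Complex concepts can be queried by naming them in the TBox. A tuple of individuals is a *certain answer* if it satisfies the query in every $\mathcal F$-model of the KB.

An *instance query* has the form $B(x)$. Subsumption $C\sqsubseteq D$ reduces to an instance query: add $A\sqsubseteq C$ and $D\sqsubseteq B$ for fresh $A,B$, and use the ABox $\{A(a)\}$.

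We say that $\mathcal F$ *admits the combined approach* if two conditions hold:

- From each consistent KB $\mathcal K$, a finite structure $\mathcal M_{\mathcal K}$ can be computed in polynomial time.
- Each CQ has a first-order rewriting, independent of $\mathcal K$, whose answers in $\mathcal M_{\mathcal K}$ are the certain answers.

We place no bound on the size of the rewriting.

**Kinds of Granulations.** A granulation $\mathcal F$ is

- *convex* if, whenever $C^{\mathcal I}\subseteq D_1^{\mathcal I}\cup\dots\cup D_n^{\mathcal I}$ in all $\mathcal F$-models of a TBox, with $n\ge1$, the TBox entails some $C\sqsubseteq D_j$;
- a *chain of preorders* if, after renumbering, all its members have transitive relations $\rho_1\subseteq\dots\subseteq\rho_k$;
- a *chain of equivalences* if these relations are also symmetric;
- *universal* if it consists of all frames that satisfy some set of universal first-order sentences.

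**Example 1.** A granulation that is closed under binary direct products is convex. Indeed, in a product of interpretations, $(d,e)$ satisfies a concept iff both $d$ and $e$ do. Moreover, the components of the product are products of components. Both facts use reflexivity. A product of countermodels to the inclusions $C\sqsubseteq D_j$ therefore refutes all of them at one element. This covers every granulation defined by universal Horn sentences.

Equivalences with classes of size at most two are not convex. There, $\Diamond A_1\sqcap\Diamond A_2\sqcap\Diamond A_3$ is covered by the three concepts $\Diamond(A_j\sqcap A_l)$ with $j<l$, but by none of them alone.

## 3 The Dichotomy for Rough EL

The goal of this section is the following result.

**Theorem 2.** *Let $\mathcal F$ be any granulation with $k$ relations.*

1. *If $\mathcal F$ is a convex chain of equivalences, then subsumption is in PTime, CQ answering is NP-complete, and $\mathcal F$ admits the combined approach. For each $k$, these granulations have finitely many logics. For $k=1$ they have two: that of the identity and that of all equivalence relations.*
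2. *Otherwise subsumption is PSpace-hard, and $\mathcal F$ does not admit the combined approach unless PTime = PSpace.*
3. *If $\mathcal F$ is not a convex chain of preorders, then subsumption is ExpTime-hard.*

### 3.1 The Lower Bounds

A failure of convexity allows us to simulate disjunction. This is the method of Baader, Brandt, and Lutz (2005) and, for data complexity, of Krisnadhi and Lutz (2007).

**Lemma 3.** *If $\mathcal F$ is not convex, then subsumption is ExpTime-hard, and some fixed TBox and instance query are coNP-hard to evaluate over $\rho$-free ABoxes. If $\mathcal F$ is convex, then every fixed TBox and instance query can be evaluated over $\rho$-free ABoxes in polynomial time.*

For convex granulations, we record which paths force an edge. Let $\Sigma=\{1,\dots,k,\bar1,\dots,\bar k\}$, and let $\rho_{\bar\jmath}$ be the converse of $\rho_j$. For $w\in\Sigma^*$, let $\rho_w$ be the corresponding composition. For $0\le i\le k$, put

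$$L_i=\{w\in\Sigma^*\mid \rho_w\subseteq\rho_i\text{ in every member of }\mathcal F\}.$$

By reflexivity, $L_i$ is closed under deleting letters. In particular, a word of $L_0$ mentions only relations that are the identity throughout $\mathcal F$.

A *labelled tree* is a rooted tree with edge labels in $\{1,\dots,k\}$. The word $w(u,v)$ is read along the path from $u$ to $v$. A $j$-edge contributes $j$ when traversed downwards and $\bar\jmath$ when traversed upwards.

**Lemma 4.** *If $\mathcal F$ is convex, then every finite labelled tree has a map $h$ into an $\mathcal F$-component such that, for all nodes $u,v$ and all $0\le i\le k$,*

$$(h(u),h(v))\in\rho_i\iff w(u,v)\in L_i .$$

*Proof.* Consider the TBox that contains $P_u\sqsubseteq\Diamond_jP_v$ for each $j$-edge from $u$ to $v$, and $P_u\sqsubseteq\Box_iQ_{u,i}$ for all $u$ and $i$. For each triple $(u,i,v)$ with $w(u,v)\notin L_i$, define

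$$D_{u,i,v}=\Diamond_{j_1}\cdots\Diamond_{j_n}(P_v\sqcap Q_{u,i}),$$

where $j_1\cdots j_n$ labels the path from the root $o$ to $v$.

No inclusion $P_o\sqsubseteq D_{u,i,v}$ is entailed. To see this, take an $\mathcal F$-component with a walk labelled $w(u,v)$ whose ends are not related by $\rho_i$. Map the path from $u$ to $v$ onto this walk, and send every other node to the image of the nearest node of the path. By reflexivity, this map $g$ respects all tree edges. Interpret each $P_x$ as $\{g(x)\}$ and each $Q_{x,l}$ as $\rho_l(g(x))$. In the resulting model, $P_v\sqcap Q_{u,i}$ is empty.

By convexity, some model has an element of $P_o$ outside all the concepts $D_{u,i,v}$. Start at this element and choose witnesses $h(v)\in P_v$ down the tree. If $w(u,v)\in L_i$, then $(h(u),h(v))\in\rho_i$ by the definition of $L_i$. If $w(u,v)\notin L_i$, such an edge would put $h(v)$ into $P_v\sqcap Q_{u,i}$, and hence $h(o)$ into $D_{u,i,v}$. ∎

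Thus a convex granulation has room for every finite computation tree, with no edges other than the forced ones. Lower approximations can then pass information down the tree, and upper approximations can pass it back.

**Lemma 5.** *Let $\mathcal F$ be convex. If $\mathcal F$ is not a chain of preorders, then subsumption is ExpTime-hard. If it is a chain of preorders but not of equivalences, then subsumption is PSpace-hard. The reductions use neither role names nor $\bot$.*

### 3.2 Convex Chains of Equivalences

From now until the end of Section 3.4, let $\mathcal F$ be a convex chain of equivalences. Each $\mathcal F$-component can be viewed as a tree of height $k$. Its nodes of height $i$ are the $\rho_i$-classes, called *$i$-granules*, and its leaves are the elements. The class $\mathcal F$ may constrain these trees in arbitrary ways.

An *$N$-marking* of a tree chooses a child $u\cdot n$ for every inner node $u$ and every $n\in\{1,\dots,N\}$. The marks will serve as Skolem functions. A *homomorphism* $M\to M'$ of marked trees of equal height preserves the root and the child relation, and satisfies $h(u\cdot n)=h(u)\cdot n$.

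We define *profiles* $\tau$, and their finite $N$-marked trees $\tau[N]$, by induction on height. The only profile of height $0$ is $\bullet$, whose tree is a leaf. If $\sigma$ is a profile of height $i$ and $E$ is a set of profiles of height $i$, then the following are profiles of height $i+1$:

- $\langle\sigma\rangle$. The root has one child, with subtree $\sigma[N]$. This child carries all marks.
- $\langle\sigma;E\rangle$. The root has $N$ children with subtree $\sigma[N]$, one for each mark. It also has one unmarked child with subtree $\eta[N]$ for each $\eta\in E$.

There are finitely many profiles of height $k$, and $\tau[N]$ has $O(N^k)$ nodes.

**Lemma 6.** *There is a profile $\tau$ of height $k$ such that, for every $N\ge1$:*

- **(U)** *$\tau[N]$ maps homomorphically to every $N$-marked $\mathcal F$-component;*
- **(R)** *some $N$-marked $\mathcal F$-component maps homomorphically to $\tau[N]$.*

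Convexity supplies a marked component that maps to all others. In particular, it maps to every other marking of its own tree. The proof shows that this property leaves only the two kinds of node above.

**Example 7.** The profile $\langle\langle\bullet;\emptyset\rangle;\{\langle\bullet\rangle\}\rangle$ describes pairs of equivalences $\rho_1\subseteq\rho_2$ in which every coarse granule contains a singleton fine granule. One may think of that element as an exactly identifiable reference object. This class is closed under products and hence convex. It validates

$$\Box_2\Diamond_1A\sqcap\Box_2\Diamond_1B\sqsubseteq\Diamond_2(A\sqcap B),$$

which fails over the class of all chains. So the tractable case contains logics beyond those of Peñaloza and Turhan (2024).

### 3.3 Absorbing the TBox

Fix $\tau$ as in Lemma 6 and a KB $\mathcal K$ in normal form. As marks we use the axioms of the TBox, the individuals, and one further symbol $*$. Let $N$ be their number. A *block* is a copy of $\tau[N]$, viewed as a frame on its leaves. For a leaf $d$ of any marked tree, let $f_{i,\alpha}(d)$ be the leaf reached from the $i$-granule of $d$ by repeatedly following the mark $\alpha$.

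Let $\approx_i$ be the equivalence on individuals generated by the assertions $\rho_j(a,b)$ with $j\le i$. Choose a representative $m_i(a)$ for each class $[a]_{\approx_i}$. The structure $\mathcal M_{\mathcal K}$ starts with one *ABox block* for each $\approx_k$-class. In the block of its class, $a$ denotes the leaf reached from the root by the marks $m_{k-1}(a),\dots,m_0(a)$. This satisfies all $\rho$-assertions.

Add the other assertions, let $\top$ hold everywhere, and close under the following rules.

1. For $\alpha=(A\sqsubseteq\Diamond_iB)$: from $A(d)$, derive $B(f_{i,\alpha}(d))$.
2. For $\alpha=(\Box_iA\sqsubseteq B)$: from $A(f_{i,\alpha}(d))$, derive $B(d)$.
3. For $\alpha=(A\sqsubseteq\exists r.B)$: from $A(d)$, derive $r(d,x_\alpha)$ and $B(x_\alpha)$. Here $x_\alpha$ is the leaf reached by following $*$ in the *$\alpha$-block*. This block is created when it is first needed.
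4. Apply every other axiom as a Datalog rule, treating $\bot$ as a concept name.

This takes polynomial time. The element tested in rule 2 plays the part of the lower-approximation representative of Peñaloza and Zou (2013) and Peñaloza, Thost, and Turhan (2018).

The *unravelling* $\mathcal U_{\mathcal K}$ starts with the ABox blocks and the edges between them. For each element $d$ satisfying $A$ and each $\alpha=(A\sqsubseteq\exists r.B)$, attach a fresh copy of the $\alpha$-block with its concept names. Connect $d$ to the copy of $x_\alpha$ by $r$ and all its super-roles. Continue in the same way with the new elements.

**Lemma 8.** *$\mathcal K$ has an $\mathcal F$-model iff $\bot$ is not derived in $\mathcal M_{\mathcal K}$. In that case, the certain answers to any CQ are its answers in $\mathcal U_{\mathcal K}$.*

### 3.4 Rewriting the Query

Let the predicate $\mathsf{Aux}$ hold in $\mathcal M_{\mathcal K}$ exactly outside the ABox blocks. A *layout* of a CQ $\Phi$ is a partition $V_0,\dots,V_n$ of its terms, with $V_0$ possibly empty, such that:

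- individuals and answer variables belong to $V_0$;
- each $\rho$-atom stays within one part;
- each role atom with target in $V_0$ has its source in $V_0$;
- for $j\ge1$, all role atoms with target in $V_j$ have their sources in one part;
- the role atoms induce no directed cycle, and no loop, on $V_1,\dots,V_n$.

The *filter* of a layout requires $\neg\mathsf{Aux}(t)$ for $t\in V_0$. For each $j\ge1$, it requires $\mathsf{Aux}(t)\wedge\rho_k(t,t')$ for all $t,t'\in V_j$. It also equates the sources, and the targets, of all role atoms with target in this $V_j$. The rewriting $\Phi^\dagger$ adds the disjunction of all filters to the body of $\Phi$. Its size may be exponential in that of $\Phi$.

**Lemma 9.** *$\Phi$ has the same answers in $\mathcal U_{\mathcal K}$ as $\Phi^\dagger$ has in $\mathcal M_{\mathcal K}$.*

*Proof.* Given a match in $\mathcal U_{\mathcal K}$, put the terms sent to ABox blocks into $V_0$, and group the others by block copy. Each attached copy is entered by role edges at a single pair of elements, and the copies form a forest. So this is a layout, and the projection of the match satisfies its filter.

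Conversely, take a match in $\mathcal M_{\mathcal K}$ that satisfies a filter. Keep it on $V_0$, and lift the other parts in topological order. Each such $V_j$ is mapped into one $\alpha$-block. If no role atom enters $V_j$, lift it into any copy of this block. Otherwise all entering atoms have target $x_\alpha$, and their sources have been lifted to the same element $d$. Lift $V_j$ into the copy of the $\alpha$-block attached to $d$. All atoms remain true. ∎

We do not reuse the filters of Peñaloza, Thost, and Turhan (2018), because as printed in their technical report they miss one kind of join. Take the TBox $\{A\sqsubseteq\exists r.B,\ B\sqsubseteq\exists s.C\}$ and the ABox $\{A(a),A(b)\}$. Consider the query with answer variables $x_1,x_2$ and body $\bigwedge_{j=1,2}r(x_j,y_j)\wedge\rho(y_j,z_j)\wedge s(z_j,u)$. Those filters equate $z_1$ and $z_2$, but not $x_1$ and $x_2$, and so accept the spurious answer $(a,b)$.

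### 3.5 Completing the Proof

*Proof of Theorem 2.* Consider item 1. Lemmas 8 and 9 give the combined approach. Instance queries can be read off $\mathcal M_{\mathcal K}$, so subsumption is in PTime. CQ answering is in NP, since one can guess a layout and a match. It is NP-hard already with an empty TBox.

The construction depends on $\mathcal F$ only through $\tau$ and the numbering of the relations, so there are finitely many logics. For $k=1$, every profile gives trees homomorphically equivalent to those of $\langle\bullet\rangle$ or of $\langle\bullet;\emptyset\rangle$. Hence there are at most two logics. The identity and the class of all equivalences give two different ones.

The hardness claims in items 2 and 3 follow from Lemmas 3 and 5. In each reduction, the concept on the left of the subsumption is satisfiable with respect to the TBox. We may also rename the concept on the right to a fixed name. Thus one fixed instance query is PSpace-hard over consistent KBs. A combined approach would answer it in polynomial time. ∎

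## 4 Reduction to Horn DLs

We now match the lower bounds for convex universal granulations. Call a granulation *path-definable* if it consists of all frames satisfying some set of inclusions $\rho_w\subseteq\rho_i$ with $i\ge1$. Tolerances, preorders, and preorders paired with their converses are examples. Such granulations are universal, and they are convex by Example 1.

**Theorem 10.** *For a convex universal granulation $\mathcal F$, combined complexity is as follows.*

| $\mathcal F$ | Subsumption | CQ answering |
|---|---|---|
| chain of equivalences | in PTime | NP-complete |
| any other chain of preorders | PSpace-complete | PSpace-complete |
| not a chain of preorders | ExpTime-complete | ExpTime-complete |

*In all three cases, CQ answering has polynomial data complexity. In the last two rows, the upper bounds for CQs assume that the ABox is $\rho$-free or that $\mathcal F$ is path-definable.*

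The first row and all lower bounds follow from Theorem 2. For the rest, we may assume that no $\rho_j$ is the identity throughout $\mathcal F$. This holds if $\mathcal F$ is path-definable. Over $\rho$-free ABoxes, we can drop such a relation, erase its approximation operators, and turn its query atoms into equalities.

Let $\mathcal F^{p}\supseteq\mathcal F$ be the class of all frames with $\rho_w\subseteq\rho_i$ for every $i\ge1$ and $w\in L_i$. If $\mathcal F$ is path-definable, then $\mathcal F^p=\mathcal F$.

**Lemma 11.** *Over $\rho$-free ABoxes, $\mathcal F$ and $\mathcal F^p$ give the same certain answers.*

It therefore suffices to treat $\mathcal F^p$. Every language over a finite alphabet that is closed under deleting letters is regular (Higman 1952; Haines 1969). So each $L_i$ has a fixed finite automaton.

We translate a KB in normal form into the Horn DL $\mathcal{ELHI}_\bot$, encoding automata as is usual for regular grammar logics (Demri and de Nivelle 2005). Take fresh role names $s_j$, and put $s_{\bar\jmath}=s_j^-$.

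- Replace $\rho_i(a,b)$ by $s_i(a,b)$, and $A\sqsubseteq\Diamond_iB$ by $A\sqsubseteq\exists s_i.B$.
- For $A\sqsubseteq\Box_iB$, take a fresh name $M_q$ for each state $q$ of the automaton for $L_i$. Use $A\sqsubseteq M_q$ for initial $q$ and $M_q\sqsubseteq B$ for final $q$. For each transition from $q$ to $q'$ on $x$, use $\exists s_x^-.M_q\sqsubseteq M_{q'}$.
- Treat $\Diamond_iA\sqsubseteq B$ in the same way, with an automaton for the converses of the words in $L_i$.
- For $\alpha=(\Box_iA\sqsubseteq B)$, take a fresh role $g_\alpha$. Use $\top\sqsubseteq\exists g_\alpha.\top$, $g_\alpha\sqsubseteq s_i$, and $\exists g_\alpha.A\sqsubseteq B$.

In the query, replace $\rho_i(t,t')$ by the path atom asking for a walk from $t$ to $t'$ with label in $L_i$. Equalities are path atoms for the empty word.

**Lemma 12.** *The certain answers over $\mathcal F^p$ are the certain answers of the translation.*

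*Proof.* Given an $\mathcal F^p$-model, put $s_j=\rho_j$. The $L_i$-walks then define exactly $\rho_i$. Interpret the state names minimally. Let $g_\alpha$ choose a $\rho_i$-successor outside $A$ if there is one, and the element itself otherwise. This gives a model of the translation.

Conversely, given a model of the translation, define $\rho_i$ by the $L_i$-walks. The language $L_i$ contains the empty word and the letter $i$. It is also closed under replacing $j$ by a word of $L_j$, and $\bar\jmath$ by the converse of such a word. So we obtain a frame in $\mathcal F^p$ with $s_i\subseteq\rho_i$. The axiom $\Box_iA\sqsubseteq B$ holds because each element has a $g_\alpha$-successor, which is a $\rho_i$-successor. The other axioms hold by construction. Both constructions preserve the answers to the query. ∎

Answering conjunctive two-way regular path queries over $\mathcal{ELHI}_\bot$ is in ExpTime, and in PTime for data complexity (Ortiz, Rudolph, and Šimkus 2011; Bienvenu et al. 2014). This proves the last row of Theorem 10 and the data complexity bound. The next lemma proves the middle row.

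**Lemma 13.** *If $\mathcal F$ is a chain of preorders, then the translated queries can be answered in polynomial space.*

For one relation, the classification can be made explicit.

**Corollary 14.** *A convex universal granulation with $k=1$ has the logic of one of five classes:*

- *the identity or all equivalences, with subsumption in PTime;*
- *all preorders, with PSpace-complete subsumption;*
- *all tolerances (reflexive and symmetric relations) or all reflexive relations, with ExpTime-complete subsumption.*

*Proof.* Suppose that $\rho_1$ is not always the identity. If $\bar1\notin L_1$, then $L_1$ is $\{\varepsilon,1\}$ or $1^*$. If $\bar1\in L_1$, then $\rho_1$ is symmetric, and any word of length two in $L_1$ implies transitivity. In that case $L_1$ is $\{\varepsilon,1,\bar1\}$ or $\Sigma^*$. Now apply Lemma 11 and Theorem 10. ∎

## 5 Conclusions

Unless PTime = PSpace, the tractability of rough EL over reflexive relations is confined to convex chains of equivalences. With one relation, Pawlak's semantics is then the only tractable choice that is not crisp. The extension of the combined approach proposed by Peñaloza, Thost, and Turhan (2018) is therefore impossible with polynomial-time preprocessing. Polynomial data complexity does survive for tolerances, dominance orders, and every other path-definable notion.

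We have not given upper bounds for non-convex granulations, or for convex ones that are neither universal nor chains of equivalences. Approximations that do not arise from a relation in the way considered here, such as variable precision rough sets, also remain to be classified.

## Appendix A: Proofs for Section 3

### Proof of Lemma 3

Suppose that a TBox $\mathcal T_0$ and concepts $C,D_1,\dots,D_n$ witness non-convexity. Discard concepts $D_j$ until no proper subfamily covers $C$. Then $n\ge2$. For $j=1,2$, there is an $\mathcal F$-model $\mathcal I_j$ of $\mathcal T_0$ with an element $d_j$ that satisfies $C$ and $D_j$, but no other $D_l$.

Take a KB in ELU, the extension of classical EL by disjunction, over a signature disjoint from that of the witness. We may assume that it is normalized, with disjunction only in axioms $\alpha=(A\sqsubseteq B_1\sqcup B_2)$. Conjoin a fresh name $\mathit{Dom}$ to every left-hand side and to every existential filler on the right. Assert $\mathit{Dom}$ of all individuals. Then add $\mathcal T_0$, and replace each disjunctive $\alpha$ by

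$$\mathit{Dom}\sqcap A\sqsubseteq\exists r_\alpha.C,\qquad \exists r_\alpha.D_1\sqsubseteq B_1,\qquad \exists r_\alpha.D_j\sqsubseteq B_2\quad(j\ge2),$$

where $r_\alpha$ is fresh. Any $\mathcal F$-model of the result, restricted to $\mathit{Dom}$, is a model of the ELU KB.

Conversely, let $\mathcal J$ be a model of the ELU KB. Interpret $\mathit{Dom}$ as its domain. Identify each element with an element of its own fresh copy of $\mathcal I_1$, and add one further copy each of $\mathcal I_1$ and $\mathcal I_2$. For each disjunctive $\alpha$ and each $d\in A^{\mathcal J}$, add an $r_\alpha$-edge to $d_1$ if $d\in B_1^{\mathcal J}$, and to $d_2$ otherwise. This is an $\mathcal F$-model in which the ELU names have their old extensions.

So the translation preserves answers to instance queries. It also preserves consistency, which always holds in ELU. Subsumption in ELU is ExpTime-hard (Baader, Brandt, and Lutz 2005), and $A\sqsubseteq B$ translates to $\mathit{Dom}\sqcap A\sqsubseteq B$.

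For data complexity, use the axioms $V\sqsubseteq X_1\sqcup X_2\sqcup X_3$, $X_j\sqcap\exists e.X_j\sqsubseteq\mathit{Bad}$, and $\exists s.\mathit{Bad}\sqsubseteq Z$. Encode a graph by $V$ and $e$, and link an individual $a$ to all vertices by $s$. Then $Z(a)$ is entailed iff the graph is not 3-colourable.

Now let $\mathcal F$ be convex, and fix a TBox $\mathcal T$ in normal form. Let $\mathcal T'$ contain its axioms without approximations. Add every entailed inclusion from a conjunction of concept names of $\mathcal T$ to such a name or to $\bot$. Every $\mathcal F$-model of $\mathcal T$ satisfies $\mathcal T'$.

Take a classical model of $\mathcal T'$ and a $\rho$-free ABox. For each element $d$, convexity gives an $\mathcal F$-model of $\mathcal T$ with an element satisfying exactly the same names of $\mathcal T$ as $d$. Attach a fresh copy of this model at $d$. Axioms with approximations hold because each component lies in one copy. The other axioms hold in each piece, and the pieces agree on the names of $\mathcal T$ where they meet.

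Hence $\mathcal T$ and $\mathcal T'$ give the same answers to instance queries. Since $\mathcal T'$ is a fixed classical $\mathcal{ELH}_\bot$ TBox, these can be computed in polynomial time. ∎

### Proof of Lemma 5

The encodings follow those of Krötzsch, Rudolph, and Hitzler (2013) and Ladner (1977). Lemma 4 supplies the countermodels.

**Case 1: $\mathcal F$ is not a chain of preorders.** There are indices $a,b$ with $ab,ba\notin L_a\cup L_b$. Indeed, take $a=b$ if some $\rho_a$ is not always transitive. Otherwise take two relations for which neither inclusion holds throughout $\mathcal F$. In both cases, neither relation is always the identity.

We also have $\bar a\bar b,\bar b\bar a\notin L_a\cup L_b$. If one of these words were in $L_a$, then $\bar a\in L_a$, so $\rho_a$ would be symmetric. The converse word, $ba$ or $ab$, would then be in $L_a$. The same argument applies to $L_b$.

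Consider a finite tree whose edge labels alternate between $a$ and $b$ by depth. Call the depth modulo $4$ the *phase*, and let $i_p$ label the edges leaving phase $p$. The map of Lemma 4 is injective, so we identify nodes with their images. A path whose word is in $L_a\cup L_b$ has at most one upward step and at most one downward step. Consequently:

> (∗) If $u$ has phase $p$, $v$ has phase $p+1$, and $(u,v)\in\rho_{i_p}$, then $v$ is a child of $u$.

Take a polynomial-space alternating Turing machine for an ExpTime-hard language (Chandra, Kozen, and Stockmeyer 1981). Assume that all computations halt and that every non-halting configuration has two successors, numbered $0$ and $1$. Store the state in the scanned cell. Then each cell of successor $e$ is a function $\delta_e$ of three adjacent cells.

For all phases $p$, cells $c$, symbols $\sigma,\sigma',\sigma''$, and $e\in\{0,1\}$, use the following axioms. Missing neighbours at the ends of the tape are omitted.

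$$S^p_{c,\sigma}\sqsubseteq\Box_{i_p}M^p_{c,\sigma},$$
$$E^{p+1}_e\sqcap M^p_{c-1,\sigma}\sqcap M^p_{c,\sigma'}\sqcap M^p_{c+1,\sigma''}\sqsubseteq S^{p+1}_{c,\delta_e(\sigma,\sigma',\sigma'')}.$$

Write $W^p_e$ for $\Diamond_{i_p}(E_e^{p+1}\sqcap Z^{p+1})$. If $\sigma$ contains a state, add the axioms that apply to it:

- non-halting: $S^p_{c,\sigma}\sqsubseteq\Diamond_{i_p}E^{p+1}_e$ for both $e$;
- accepting: $S^p_{c,\sigma}\sqsubseteq Z^p$;
- existential: $S^p_{c,\sigma}\sqcap W^p_e\sqsubseteq Z^p$ for both $e$;
- universal: $S^p_{c,\sigma}\sqcap W^p_0\sqcap W^p_1\sqsubseteq Z^p$.

Let $C$ be the conjunction of the names $S^0_{c,\sigma}$ that describe the initial configuration. In any model, an element satisfying the phase-$p$ description of a non-halting configuration has witnesses satisfying the descriptions of both successors. By induction on the computation, the description of any configuration that leads to acceptance implies $Z^p$. So acceptance implies $C\sqsubseteq Z^0$.

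If the machine rejects, apply Lemma 4 to its finite computation tree. Interpret the names $S$, $E$, and $Z$ on tree nodes only. They record, at nodes of the indicated phase, the configuration, the successor number, and acceptance. Interpret $M^p_{c,\sigma}$ as the set of all $\rho_{i_p}$-successors of instances of $S^p_{c,\sigma}$.

Every left-hand side contains a name that holds only on the tree. By (∗), a node of phase $p+1$ receives names $M^p_{c,\sigma}$ only from its parent. Also by (∗), a node of phase $p$ satisfies $W_e^p$ only through its own child. So all axioms hold, and the root refutes $C\sqsubseteq Z^0$.

**Case 2: some preorder $\rho_a$ is not always symmetric.** Then $\bar a\notin L_a$. By Lemma 4, a finite tree with all edges labelled $a$ embeds in an $\mathcal F$-component so that, among tree nodes, $\rho_a$ relates each node exactly to itself and its descendants.

Take a quantified Boolean formula with variables $x_1,\dots,x_n$, in prefix order, and $m$ clauses. For $1\le l\le n$ and $e\in\{0,1\}$, use

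$$H_{l-1}\sqsubseteq\Diamond_aX_{l,e},\qquad X_{l,e}\sqsubseteq H_l,\qquad H_n\sqcap K_1\sqcap\dots\sqcap K_m\sqsubseteq Z_n.$$

Add $X_{l,e}\sqsubseteq\Box_aK_j$ whenever setting $x_l=e$ satisfies clause $j$. Write $W_{l,e}$ for $\Diamond_a(X_{l,e}\sqcap Z_l)$. If $x_l$ is existential, add $H_{l-1}\sqcap W_{l,e}\sqsubseteq Z_{l-1}$ for both $e$. If it is universal, add $H_{l-1}\sqcap W_{l,0}\sqcap W_{l,1}\sqsubseteq Z_{l-1}$.

In any model, an instance of $H_0$ starts a binary tree of witnesses. By transitivity and reflexivity, each leaf satisfies $K_j$ for all clauses $j$ satisfied by its assignment. So if the formula is true, then $H_0\sqsubseteq Z_0$ follows.

If it is false, embed the binary tree of partial assignments. On the tree nodes, let $H_l$ record the depth, $X_{l,e}$ the last choice, and $Z_l$ the truth of the remaining formula at depth $l$. Interpret each $K_j$ minimally, subject to the lower approximation axioms. A leaf receives $K_j$ only from its own branch. A node of depth $l-1$ is related to no nodes of depth $l$ except its children. So this is a model that refutes $H_0\sqsubseteq Z_0$. ∎

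### Proof of Lemma 6

Fix $N$. Call two marked trees *equivalent* if each maps homomorphically to the other. Up to equivalence, a tree is determined by three things: which marks coincide at its root, the classes of the marked subtrees, and the set of classes of all its immediate subtrees. By induction, there are finitely many classes of each height, and each has a finite representative.

For an unmarked tree $G$, write $M\Rightarrow G$ if $M$ maps to every $N$-marking of $G$. Call $M$ *least* if $M\Rightarrow G$ holds for its own underlying tree $G$.

**Step 1: some marked $\mathcal F$-component maps to all marked $\mathcal F$-components.** Consider the TBox

$$\top\sqsubseteq\Diamond_i\Box_{i-1}P_{i,n}\qquad(1\le i\le k,\ 1\le n\le N).$$

Each marked $\mathcal F$-component induces a model, in which $P_{i,n}$ is the union of the granules $u\cdot n$ for $u$ of height $i$.

Let $X$ be a finite marked tree of height $i$, with root $o$ and subtrees $X_c$ at the children $c$ of $o$. If $i=0$, put $\chi(X)=\top$. Otherwise let $\chi(X)$ be the conjunction, over all children $c$, of the concepts $\Diamond_i(\chi(X_c)\sqcap\Pi_c)$. Here $\Pi_c$ is the conjunction of the names $P_{i,n}$ with $o\cdot n=c$. By induction on $i$, an element of an induced model satisfies $\chi(X)$ iff $X$ maps to the subtree at its $i$-granule.

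Let $X_1,\dots,X_m$ be finite representatives of the classes of height $k$ that fail to map to some marked $\mathcal F$-component. No inclusion $\top\sqsubseteq\chi(X_j)$ is entailed. By convexity, some model $\mathcal I$ has an element $d$ outside all $\chi(X_j)$.

Mark the component of $d$ by choosing, for $u$ of height $i$, a child $u\cdot n$ contained in $P_{i,n}^{\mathcal I}$. Call the result $M$. Passing to the model induced by $M$ can only shrink the concept names, so $d$ still satisfies no $\chi(X_j)$. Hence $M$ is equivalent to no $X_j$, and it maps to all marked $\mathcal F$-components. In particular, $M$ is least.

**Step 2: every least marked tree $M$ is equivalent to some $\tau[N]$.** We use induction on height. Height $0$ is trivial. Otherwise, let $G$ be the underlying tree and $o$ its root. For a child $c$ of $o$, let $M_c$ and $G_c$ be the marked and unmarked subtrees at $c$.

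For every mark $n$ and every child $c$, we have $M_{o\cdot n}\Rightarrow G_c$. Indeed, any marking of $G_c$ extends to a marking of $G$ that puts the mark $n$ on $c$, and $M$ maps to this extension. So the trees $M_{o\cdot n}$ are least and pairwise equivalent. By induction, they are equivalent to one tree $\sigma[N]$. If $o$ has only one child, then $M$ is equivalent to $\langle\sigma\rangle[N]$.

Suppose that $o$ has at least two children. Any two marks are put on different children by some marking of $G$. Since $M$ maps to that marking, the children $o\cdot n$ of $M$ are pairwise distinct.

Next, for every child $c$ there is a child $c'$ with $M_c\Rightarrow G_{c'}$. Otherwise we could choose, for every $c'$, a marking of $G_{c'}$ to which $M_c$ does not map. These choices extend to a marking of $G$ to which $M$ does not map.

Iterating gives a sequence $M_c\to M_{c'}\to M_{c''}\to\cdots$. There are finitely many equivalence classes, so two consecutive terms $M_e$ and $M_{e'}$ are equivalent. Then $M_{e'}\to M_e\Rightarrow G_{e'}$, so $M_{e'}$ is least. Thus every $M_c$ maps to a least subtree at a child of $o$, and the induction hypothesis applies to that subtree.

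Let $E$ be the set of profiles $\eta$ such that $\eta[N]$ is equivalent to some $M_c$. Then $M$ is equivalent to $\langle\sigma;E\rangle[N]$. In both directions, send each marked child to the child with the same mark. The unmarked children of $M$ can be mapped by the previous paragraph. Those of the profile can be mapped by the definition of $E$.

**Step 3: one profile works for all $N$.** Steps 1 and 2 give a profile satisfying (U) and (R) for each $N$. Some profile $\tau$ occurs for infinitely many values $N'$. Given $N$, choose such an $N'\ge N$.

After forgetting the marks above $N$, the tree $\tau[N']$ is equivalent to $\tau[N]$. One direction is inclusion. The other sends surplus children to the child marked $1$, recursively. Since every $N$-marking extends to an $N'$-marking, both (U) and (R) pass from $N'$ to $N$. ∎

### Proof of Lemma 8

**Every $\mathcal F$-model $\mathcal I$ of $\mathcal K$ receives a homomorphism from $\mathcal U_{\mathcal K}$.** We first mark the components of $\mathcal I$.

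- For $\alpha=(A\sqsubseteq\Diamond_iB)$, let the mark $\alpha$ lead from each $i$-granule to an element of $B^{\mathcal I}$, if the granule has one.
- For $\alpha=(\Box_iA\sqsubseteq B)$, let it lead from each $i$-granule to an element outside $A^{\mathcal I}$, if the granule has one.
- For an individual $a$, let the mark $a$ lead from the root of its component to $a^{\mathcal I}$.

Choose all remaining marks except $*$ arbitrarily. Then rules 1 and 2 are valid in $\mathcal I$.

Consider homomorphisms from a block to a component with these marks and some choice of the mark $*$. Call such a map *good* if it sends each individual $a$ of the block to $a^{\mathcal I}$. For the block of $\alpha=(A\sqsubseteq\exists r.B)$, require instead that it sends $x_\alpha$ into $B^{\mathcal I}$.

By (U), an ABox block maps to the component containing its individuals. This map is good. Indeed, at height $i$, the mark $m_{i-1}(a)$ selects the $(i-1)$-granule of $m_{i-1}(a)^{\mathcal I}$, which contains $a^{\mathcal I}$. Similarly, for each $e\in B^{\mathcal I}$, letting $*$ lead to $e$ gives a good map of the $\alpha$-block with $x_\alpha\mapsto e$.

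We claim that every concept fact derived in a block holds under all good maps of that block. We use induction on the derivation. For rules that work within one block, this follows because good maps preserve $\rho_i$ and commute with the functions $f_{i,\alpha}$. Asserted facts and the fact $B(x_\alpha)$ hold by definition.

It remains to consider an axiom $\exists s.A'\sqsubseteq B'$. If it is applied along an edge between individuals, the edge holds in $\mathcal I$, and the induction hypothesis applies to its target. Otherwise it is applied along $(d,x_\alpha)$, where $\alpha=(A\sqsubseteq\exists r.B)$, $r$ is a sub-role of $s$, and $A(d)$ was derived earlier. For a good map $h$, the element $h(d)$ has an $r$-successor $e\in B^{\mathcal I}$. A good map with $x_\alpha\mapsto e$ shows that $e$ satisfies $A'$. So $h(d)$ satisfies $B'$.

Now choose good maps from the ABox blocks downwards, sending each copy of $x_\alpha$ to such a successor. This gives a homomorphism $\mathcal U_{\mathcal K}\to\mathcal I$. Every block has a copy in $\mathcal U_{\mathcal K}$, so $\bot$ is not derived.

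**If $\bot$ is not derived, some $\mathcal F$-model of $\mathcal K$ maps homomorphically to $\mathcal U_{\mathcal K}$.** By (R), replace each block copy by a marked $\mathcal F$-component that maps to it. Let $g$ be the union of these maps. Interpret concept names and role names by their inverse images under $g$. Place the individuals by the same sequences of marks as before. Then $g$ preserves individuals, and all assertions hold.

The Datalog rules remain valid, since $g$ preserves $\rho_i$ and all other predicates are pulled back. Rules 1 and 2 remain valid, since $g$ commutes with $f_{i,\alpha}$. They imply their axioms because $f_{i,\alpha}(d)\in\rho_i(d)$. Finally, every copy of $x_\alpha$ has a preimage, found by following $*$. So the axioms $A\sqsubseteq\exists r.B$ hold too.

CQs are preserved under homomorphisms, and the lemma follows. ∎

## Appendix B: Proofs for Section 4

### Proof of Lemma 11

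Every $\mathcal F$-model is an $\mathcal F^p$-model. Conversely, let $\mathcal I$ be an $\mathcal F^p$-model. We construct an $\mathcal F$-model $\mathcal J$ with a homomorphism to $\mathcal I$.

The elements of $\mathcal J$ are the finite paths in $\mathcal I$ that start at a named element and take forward steps along role names and the relations $\rho_j$. A path satisfies the concept names of its last element. Keep the role edges between named elements. Connect a path to its extension by an $r$-step using $r$ and all its super-roles.

The $\rho$-steps divide the paths into labelled trees. Within each tree, put $(u,v)\in\rho_i$ iff $w(u,v)\in L_i$. These trees are the components of $\mathcal J$. No relation is always the identity, so Lemma 4 embeds each finite subtree as a subframe of a member of $\mathcal F$. Since $\mathcal F$ is universal, each component belongs to $\mathcal F$.

The map to the last element preserves roles. It preserves $\rho_i$ because $\mathcal I$ is an $\mathcal F^p$-model. Moreover, every role or $\rho_i$-successor of the last element is the image of a corresponding successor of the path. By induction on concepts, a path satisfies the same concepts as its last element. So $\mathcal J$ satisfies the TBox, and it satisfies the $\rho$-free ABox by construction. ∎

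### Proof of Lemma 13

By transitivity and closure under deletion, $L_i=\Gamma_i^*$, where $\Gamma_i=L_i\cap\Sigma$. So we can use automata with one state. Call their state names *messages*.

The only translated axioms with inverse roles have the form $\exists s_j^-.M\sqsubseteq M$. Such an axiom is present iff $j\in\Gamma_i$, for a message of $A\sqsubseteq\Box_iB$, and iff $\bar\jmath\in\Gamma_i$, for a message of $\Diamond_iA\sqsubseteq B$. Since the relations form a chain, each message $M$ has a threshold $d(M)\le k$ such that the axiom is present exactly for $j\le d(M)$.

For a set $Y$ of names, let $Y_{\ge j}$ consist of its messages with threshold at least $j$. Give $s_j$ and its sub-roles *level* $j$, and give the original role names level $k+1$. Treat $\top$ and $\bot$ as names, and add $\exists r.\bot\sqsubseteq\bot$ for every role name $r$. Let $n$ be the number of names.

**Computing types.** Put $\mathrm{cl}_0(X)=\emptyset$. Let $\mathrm{cl}_{t+1}(X)$ be the least set $Y\supseteq X\cup\{\top\}$ that is closed under the axioms without roles and under the following rule:

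> Let $A\sqsubseteq\exists r.B$ and $\exists s.A'\sqsubseteq B'$ be axioms, where $r$ has level $j$ and is a sub-role of $s$ (possibly $s$ itself). If $A\in Y$ and $A'\in\mathrm{cl}_t(\{B\}\cup Y_{\ge j})$, then $B'\in Y$.

These sets are monotone in $X$ and $t$. Their union $\mathrm{cl}(X)$ is the usual saturation for $\mathcal{ELHI}_\bot$ (see Bienvenu and Ortiz 2015). In the universal model, an element with set of names $Y\ni A$ has, for the axiom $A\sqsubseteq\exists r.B$, a child with set of names $\mathrm{cl}(\{B\}\cup Y_{\ge j})$. We call these sets *types*.

We show that polynomially many rounds suffice. Suppose $\mathrm{cl}_{t+1}(X)\neq\mathrm{cl}_t(X)$ with $t\ge1$. Then $Y=\mathrm{cl}_t(X)$ is closed under the rule using $\mathrm{cl}_{t-1}$, but not under the rule using $\mathrm{cl}_t$. So there are a level $j$ and a triple $(B,K,A')$ such that

$$K=Y_{\ge j}\supseteq X_{\ge j},\qquad A'\in\mathrm{cl}_t(\{B\}\cup K)\setminus\mathrm{cl}_{t-1}(\{B\}\cup K).$$

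Repeat the argument with $\{B\}\cup K$ in place of $X$. This yields a sequence of $t$ triples, each with a level. They are pairwise distinct, because a triple determines the round in which $A'$ first appears.

Consider a stretch of consecutive triples of level at most $j$. Along it, $K_{\ge j}$ only grows, so it takes at most $n+1$ values. A triple of level exactly $j$ has $K=K_{\ge j}$. The stretch therefore contains at most $m=n^2(n+1)$ triples of level $j$. By induction on $j$, its length is less than $(m+1)^j$.

Hence $t<(m+1)^{k+1}$. A recursive evaluation of $\mathrm{cl}$ thus has polynomial depth and uses polynomial space. Using it as a subroutine, we can saturate the ABox and check consistency in polynomial space.

**Matching the query.** The universal model consists of the saturated ABox with trees attached. Take the image of a match, add all individuals, and close under greatest common ancestors within each tree. The resulting points are connected to the ABox by at most twice as many downward paths as the query has terms.

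Guess the arrangement of these points, their types, and the assignment of terms to them. For each connecting path, guess the set of roles on it and whether it has length one. This information determines which atoms hold. In particular, a shortest $\Gamma_i$-walk between two of the points consists of ABox edges and entire connecting paths.

Verify each guessed path by walking down nondeterministically, storing only the current type and the roles seen. The verified paths may overlap in the universal model. This does not affect soundness, since all atoms are preserved under homomorphisms. The procedure uses nondeterministic polynomial space, and Savitch's theorem gives the claim. ∎
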